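# A Short Proof of Finite-Time Convergence for $k$-hop Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the convergence theorem of Zaccherini, Liu and Dimarogonas for their $k$-hop distributed state observer. The setting is theirs: a fixed undirected graph, identical agents with globally Lipschitz drift, a bounded input estimation error and sufficiently large gains. We compare every term of the error dynamics with the correction signal that the observer feeds back. Three one-line estimates then show that a weighted norm of the error falls to zero at least linearly in time. The argument also removes a condition number from both gain conditions and improves the settling-time bound. For inputs with bounded derivative, their input observer theorem is a special case, and their closed-loop theorem follows by applying the result twice.

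## I. Introduction

Agents in a network usually communicate only with their immediate neighbors, although their common task may involve agents farther away. A distributed observer supplies the missing states. If it becomes exact in finite time, then from that time on a controller using the estimates acts as it would with full information.

Finite-time sliding-mode estimators of a leader's state are studied in [2]. In [3], linear and discontinuous couplings are combined to track a linear leader with a bounded unknown input, and [4] extends this to several leaders. In [5], Gasparri and Marino introduce a finite-time observer in which each agent reconstructs only its $k$-hop neighborhood. Zaccherini, Liu and Dimarogonas [1] restrict the estimation to agents at least two hops away, and prove finite-time convergence for Lipschitz nonlinear dynamics. Their later work [6] uses a different observer, whose errors stay within prescribed bounds.

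This paper gives a simpler proof of the main result of [1], its Theorem 1. The original proof has three stages:

1. A graph matrix is shown to be positive definite, using a combinatorial lemma and the equality case of an eigenvalue perturbation inequality.
2. An auxiliary matrix inequality is established by block diagonalization.
3. Set-valued derivative calculus and a finite-time stability theorem [7] are applied.

We replace the first stage by a sum along one path. The second stage is needed in [1] because the terms of the Lyapunov derivative are compared with the estimation error. It disappears when they are compared with the *correction signal*, since the observer's two feedback terms contribute exactly the squared Euclidean norm and the $1$-norm of that signal. The third stage becomes the integration of a constant. Our hypotheses are implied by those of [1], and Theorems 2 and 3 of [1] need no further estimate.

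The individual ingredients are known. The quadratic Lyapunov function is the one in [1]. The closest earlier argument is that of [4, Theorem 1], in the line of [3]. For linear agents, it uses the same kind of function, absorbs the unknown input into the discontinuous term, avoids diagonalization, and concludes asymptotic convergence. Here the Lipschitz term is measured against the correction signal as well, and the surplus of the discontinuous term is kept to give the settling time. Positive definiteness of a Laplacian with pinned nodes is classical [8], as is the path method for bounding eigenvalues [9]. That finite-time arguments can dispense with generalized derivatives is also the point of [10].

Section II sets up the problem. Section III contains the proof for the state observer. Sections IV and V deduce the results for the input observer and the closed loop. Section VI works out an example, and Section VII concludes.

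## II. Preliminaries and Problem Setting

**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, and $\|z\|_B=\sqrt{z^\top Bz}$ for $B\succ0$. We use two facts about symmetric matrices. First,

$$B\succeq bI,\ b>0\quad\Longrightarrow\quad B^2\succeq bB\succeq b^2I. \tag{1}$$

Second, the eigenvalues of $B\otimes C$ are the products of those of $B$ and $C$. In particular, $B\otimes C\succeq0$ if $B,C\succeq0$.

A *solution* of an equation containing $\operatorname{sign}(y)$ is a locally absolutely continuous function that satisfies it almost everywhere (a.e.), with $\operatorname{sign}(y)$ read as some vector $\sigma$ such that

$$\|\sigma\|_\infty\le1,\qquad y^\top\sigma=\|y\|_1. \tag{2}$$

Thus $\sigma_j$ is the sign of $y_j$ if $y_j\ne0$, and lies in $[-1,1]$ otherwise. Every Filippov solution is a solution in this sense. Our results hold for every solution.

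### A. Multi-agent systems

The agents $i\in\mathcal V=\{1,\dots,n\}$ evolve in $\mathbb R^N$ according to

$$\dot x_i=f(x_i)+Ax_i+u_i, \tag{3}$$

where $f$ is globally Lipschitz with constant $l_f$, and $u_i$ is measurable and locally essentially bounded.

### B. Communication Graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed undirected graph without loops, and let $k\ge2$. Write $\mathcal N_i$ for the set of neighbors of $i$. Write $\mathcal N_i^{k\text{-hop}}$ for the set of agents at distance between $2$ and $k$ from $i$, and $\eta_i$ for its size.

Every $l\in\mathcal N_i^{k\text{-hop}}$ is the end of a path without repeated edges

$$i=v_0,v_1,\dots,v_p=l,\qquad 2\le p\le k,\qquad v_2,\dots,v_p\in\mathcal N_i^{k\text{-hop}}. \tag{4}$$

The definition in [1] can also be read as admitting the ends of all paths of length $2$ to $k$, shortest or not. Property (4) holds under that reading too, and so do our proofs.

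The following assumption from [1] makes the observers implementable.

**Assumption 1.** Agent $i$ knows the sets $\mathcal N_i$ and $\mathcal N_i^{k\text{-hop}}$. It receives its neighbors' states and inputs and relays them to its neighbors without delay.

Each $l\in\mathcal N_i^{k\text{-hop}}$ keeps estimates $\hat x_i^l$ and $\hat u_i^l$ of $x_i$ and $u_i$. Stacking the errors $x_i-\hat x_i^l$ and $u_i-\hat u_i^l$ over $l$ gives vectors $\tilde{\boldsymbol x}_i,\tilde{\boldsymbol u}_i\in\mathbb R^{N\eta_i}$. Every estimate in the network appears in exactly one such vector, so we may treat each $i$ separately. Agents with $\eta_i=0$ are estimated by no one, and conditions on $i$ below refer to those with $\eta_i\ge1$.

**Problem 1.** Find gain conditions under which $\tilde{\boldsymbol x}_i$ vanishes after a finite time, and bound that time.

## III. Distributed $k$-hop State Observer

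Fix $i$, and put $h_l=|\mathcal N_l\cap\mathcal N_i|$. Written for one estimate at a time, the observer [1, (12)] is

$$
\begin{aligned}
\dot{\hat x}_i^l&=f(\hat x_i^l)+A\hat x_i^l+\omega_iG\xi_i^l+\theta_i\operatorname{sign}(G\xi_i^l)+\hat u_i^l,\\
\xi_i^l&=\sum_{j\in\mathcal N_l\cap\mathcal N_i^{k\text{-hop}}}(\hat x_i^j-\hat x_i^l)+h_l\,(x_i-\hat x_i^l),
\end{aligned}\tag{5}
$$

with gains $\omega_i,\theta_i\ge0$ and $G=G^\top\succ0$.

Let $L$ be the Laplacian of the subgraph induced by $\mathcal N_i^{k\text{-hop}}$, and let $\mathcal E_i$ be its edge set. Define

$$M=L+\operatorname{diag}(h_l),\qquad P=M\otimes G.$$

The matrix $M$ is called $M_i^{\rm kc}$ in [1]. With $e=\tilde{\boldsymbol x}_i$, the corrections $G\xi_i^l$ stack to the *correction signal* $s=Pe$. Subtracting (5) from (3) gives

$$\dot e=\Delta+(I\otimes A)e-\omega_is-\theta_i\operatorname{sign}(s)+w,\qquad \|\Delta\|\le l_f\|e\|, \tag{6}$$

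where $\Delta$ stacks the differences $f(x_i)-f(\hat x_i^l)$ and $w=\tilde{\boldsymbol u}_i$.

**Lemma 1.** $M\succeq\dfrac{1}{(k-1)\eta_i}\,I\succ0$.

*Proof.* For $z\in\mathbb R^{\eta_i}$,

$$z^\top Mz=\sum_{\{j,l\}\in\mathcal E_i}(z_j-z_l)^2+\sum_lh_lz_l^2.$$

Given $l$, take the path (4). Since $v_1$ is adjacent to both $i$ and $v_2$, we have $h_{v_2}\ge1$. Hence

$$z_l=z_{v_2}+(z_{v_3}-z_{v_2})+\dots+(z_{v_p}-z_{v_{p-1}})$$

is a sum of at most $k-1$ numbers whose squares total at most $z^\top Mz$. By Cauchy–Schwarz, $z_l^2\le(k-1)z^\top Mz$. Now sum over $l$. ∎

Put $m=\lambda_{\min}(M)$ and $g=\lambda_{\min}(G)$. Then $\lambda_{\min}(P)=mg>0$, and the condition number of $P$ is $\kappa=\|P\|/(mg)\ge1$.

**Theorem 1.** Suppose that, for some $a\ge0$,

$$GA+A^\top G\preceq2aG^2,\qquad \omega_i\ge\frac1m\Big(a+\frac{l_f}{g}\Big). \tag{7}$$

Let $e$ be a solution of (6) with $\|w(t)\|_\infty\le d<\theta_i$ for a.e. $t\ge t_0$, and set $c=\sqrt{mg}\,(\theta_i-d)$. Then

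$$\|e(t)\|_P\le\max\big\{0,\ \|e(t_0)\|_P-c\,(t-t_0)\big\}\qquad\text{for all }t\ge t_0. \tag{8}$$

In particular,

$$e(t)=0\qquad\text{for all }t\ge t_0+\frac{\sqrt\kappa\,\|e(t_0)\|}{\theta_i-d}. \tag{9}$$

*Proof.* Let $r=\|e\|_P$, so that $\frac12\frac{d}{dt}r^2=s^\top\dot e$ a.e. Applying (1) to $P$ gives $\|s\|\ge\sqrt{mg}\,r\ge mg\|e\|$. The terms of $s^\top\dot e$ satisfy

$$
\begin{aligned}
s^\top\Delta&\le l_f\|s\|\,\|e\|\le\frac{l_f}{mg}\|s\|^2,\\[2pt]
s^\top(I\otimes A)e=e^\top(M\otimes GA)e&\le a\,e^\top(M\otimes G^2)e\le\frac am\|s\|^2,\\[2pt]
s^\top\big(w-\theta_i\operatorname{sign}(s)\big)&\le-(\theta_i-d)\|s\|_1\le-c\,r.
\end{aligned}
$$

The second line uses the first condition in (7), then $M\preceq M^2/m$ and $\|s\|^2=e^\top(M^2\otimes G^2)e$. The third line uses (2) and $\|s\|_1\ge\|s\|$.

By (7), the remaining term $-\omega_i\|s\|^2$ outweighs the first two lines. Therefore

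$$\tfrac12\tfrac{d}{dt}r^2\le-c\,r\qquad\text{a.e. on }[t_0,\infty).$$

In particular, $r$ is nonincreasing. If $r(t)>0$, then $r>0$ on $[t_0,t]$, so $\dot r\le-c$ a.e. there and $r(t)\le r(t_0)-c(t-t_0)$. This is (8). Since $r(t_0)\le\sqrt{\kappa mg}\,\|e(t_0)\|$, (9) follows. ∎

We now recover the main theorem of [1] with its own constants. There, $D=\|K[\tilde{\boldsymbol u}_i]\|$ denotes the supremum of the Euclidean norm over the Filippov regularization of the input error. Thus $\|w(t)\|_\infty\le\|w(t)\|\le D$ a.e.

**Corollary 1** (Theorem 1 of [1]). Suppose that $D\le d_{\tilde{\boldsymbol u}_i}$ and

$$G^\top A+A^\top G-2G^\top G\prec0,\qquad \omega_i\ge\frac1m\Big(1+\frac{l_f\|P\|}{m\,\lambda_{\min}(G^\top G)}\Big),\qquad \theta_i>\kappa\,d_{\tilde{\boldsymbol u}_i}.$$

Then $\tilde{\boldsymbol x}_i$ reaches the origin, and stays there, in a time

$$T_{x,i}\le\frac{\lambda_{\max}(M)\lambda_{\max}(G)}{\theta_i\,mg-\|P\|D}\,\|\tilde{\boldsymbol x}_i(0)\|.$$

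*Proof.* We have $\lambda_{\max}(M)\lambda_{\max}(G)=\|P\|=\kappa mg$ and $\lambda_{\min}(G^\top G)=g^2$. So the condition on $\omega_i$ reads $\omega_i\ge(1+\kappa l_f/g)/m$, and the claimed bound reads $\kappa\|\tilde{\boldsymbol x}_i(0)\|/(\theta_i-\kappa D)$. Since $\kappa\ge1$, Theorem 1 applies with $a=1$, $d=D$, $t_0=0$, and (9) is at least as strong as the claim. ∎

**Remark 1.** The threshold for $\theta_i$ in Theorem 1 cannot be lowered. If $e=0$ on an interval, then (6) and (2) force $\|w\|_\infty\le\theta_i$ a.e. on that interval.

**Remark 2.** For any $G\succ0$ we have $z^\top GAz\le\|A\|\,\|Gz\|^2/g$, so $a=\|A\|/g$ is admissible in (7). By Lemma 1, it then suffices to take $\omega_i\ge(k-1)\eta_i(\|A\|+l_f)/g$. This choice requires no eigenvalue of the graph.

## IV. Distributed $k$-hop Input Observer

The input observer [1, (44)] is

$$\dot{\hat u}_i^l=\pi_i\operatorname{sign}(\rho_i^l), \tag{10}$$

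where $\rho_i^l$ is obtained from $\xi_i^l$ by replacing states with inputs. It is an estimator of the type studied in [2]. Let $\kappa_0=\lambda_{\max}(M)/m$.

**Theorem 2.** Suppose that $u_i$ is locally absolutely continuous and $\|\dot u_i\|_\infty\le d<\pi_i$ a.e. Then $\tilde{\boldsymbol u}_i(t)=0$ for all

$$t\ge T_{u,i}:=\frac{\sqrt{\kappa_0}\,\|\tilde{\boldsymbol u}_i(0)\|}{\pi_i-d}.$$

*Proof.* The error obeys

$$\dot{\tilde{\boldsymbol u}}_i=-\pi_i\operatorname{sign}\big((M\otimes I)\tilde{\boldsymbol u}_i\big)+1_{\eta_i}\otimes\dot u_i.$$

This is (6) with $A=0$, $l_f=0$, $G=I$, $\omega_i=0$, $\theta_i=\pi_i$ and $w=1_{\eta_i}\otimes\dot u_i$. Apply Theorem 1 with $a=0$. ∎

Theorem 2 of [1] assumes a Euclidean bound $d$ on $\dot u_i$ and $\pi_i>\kappa_0\sqrt{\eta_i}\,d$. It bounds the time by $\kappa_0\|\tilde{\boldsymbol u}_i(0)\|/(\pi_i-\kappa_0\sqrt{\eta_i}\,d)$. This follows from the above because $\kappa_0,\eta_i\ge1$.

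## V. $k$-hop Estimation-Based Feedback Controller

We first run the two observers together.

**Lemma 2.** Suppose that, for every $i$, condition (7) holds, $\theta_i>0$, and $u_i$ and $\pi_i$ satisfy the hypotheses of Theorem 2. Then there is a finite $T$ such that all state and input estimates are exact for $t\ge T$.

*Proof.* The inputs and their estimates grow at most linearly in $t$, and the right-hand sides of (3) and (5) grow at most linearly in the states and estimates. By Grönwall's inequality, no solution escapes in finite time. By Theorem 2, all input errors vanish after $T_u=\max_iT_{u,i}$. Now apply Theorem 1 to each $i$ with $t_0=T_u$ and $d=0$. ∎

Let each agent apply $u_i=q_i(\bar{\boldsymbol x}_i,\hat{\boldsymbol x}^i)$. Here $\bar{\boldsymbol x}_i$ collects the states of $i$ and its neighbors, and $\hat{\boldsymbol x}^i$ collects the estimates held by $i$. The stacked state then obeys $\dot{\boldsymbol x}=\Phi(\boldsymbol x,\tilde{\boldsymbol x})$, where $\tilde{\boldsymbol x}$ collects all state estimation errors. The full-information closed loop is $\dot{\boldsymbol x}=\Phi(\boldsymbol x,0)$.

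**Definition 1.** The system $\dot{\boldsymbol x}=\Phi(\boldsymbol x,\tilde{\boldsymbol x})$ is *set-ISS* with respect to a set $\mathcal A$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all its solutions satisfy

$$\operatorname{dist}(\boldsymbol x(t),\mathcal A)\le\beta\big(\operatorname{dist}(\boldsymbol x(0),\mathcal A),t\big)+\gamma\Big(\sup_{0\le\tau\le t}\|\tilde{\boldsymbol x}(\tau)\|\Big).$$

**Assumption 2.** Every solution of $\dot{\boldsymbol x}=\Phi(\boldsymbol x,0)$ converges to an equilibrium representing the team objective.

**Theorem 3.** Consider a closed-loop solution along which the hypotheses of Lemma 2 hold. In particular, the applied inputs have bounded derivatives.

1. If the system is set-ISS with respect to $\mathcal A$, then $\operatorname{dist}(\boldsymbol x(t),\mathcal A)\to0$.
2. If Assumption 2 holds, then $\boldsymbol x(t)$ converges to an equilibrium representing the team objective.

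*Proof.* By Lemma 2, $\dot{\boldsymbol x}=\Phi(\boldsymbol x,0)$ on $[T,\infty)$. Apply Definition 1, respectively Assumption 2, to the solution starting from $\boldsymbol x(T)$. ∎

Theorem 3 of [1] makes both assumptions, as well as the bound on the input derivatives, and takes its gains from the two observer theorems there. It is therefore contained in Theorem 3.

## VI. Example

Take the network simulated in [1]: four single integrators on the path $1-2-3-4$, with $k=3$ and $G=gI$. Agent $1$ is estimated by agents $3$ and $4$, and

$$M=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad m=\frac{3-\sqrt5}{2},\qquad \kappa=\kappa_0=\frac{7+3\sqrt5}{2}.$$

Let $d$ and $d'$ be Euclidean bounds on $\tilde{\boldsymbol u}_1$ and $\dot u_1$. The two analyses compare as follows, with constants rounded.

| | Analysis of [1] | Theorems 1 and 2 |
|---|---|---|
| Linear gain | $\omega_1\ge2.62$ | $\omega_1\ge0$ |
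| State switching gain | $\theta_1>6.85\,d$ | $\theta_1>d$ |
| Input switching gain | $\pi_1>9.69\,d'$ | $\pi_1>d'$ |
| Bound on $T_{x,1}$ at $\theta_1=10d$ | $2.18\,\lVert\tilde{\boldsymbol x}_1(0)\rVert/d$ | $0.29\,\lVert\tilde{\boldsymbol x}_1(0)\rVert/d$ |

**Remark 3.** Besides finite-time convergence, Corollaries 1 and 2 of [1] assert that the Euclidean norm of the errors *held by* one agent never exceeds its initial value. This assertion is not part of the three theorems, we do not use it, and it fails in general. In the network above, take zero inputs and let all initial estimates be exact except $\hat x_1^3$. Agent $4$ starts with no error, but $\xi_1^4(0)\ne0$, so (5) immediately moves $\hat x_1^4$ away from $x_1$. The input observer behaves in the same way. The quantity that is monotone is the weighted norm in (8).

## VII. Conclusion and Future Work

Finite-time convergence of the observer of [1] follows from a sum along a path and three estimates against the correction signal. The same result covers the input observer and, applied twice, the closed loop. The argument relies on the symmetry of $M$ and on instantaneous communication. It remains to be seen whether an equally short proof exists for directed graphs or for delayed relaying.
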